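\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}

\title{The Price of Convexity:\\ What Convex Surrogates Can Guarantee in Fair Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Demographic Parity, Equalized Odds and Disparate Impact are not convex in the scores of a classifier, and they are often replaced by convex surrogates. Particular surrogates are known to fail. It has been unclear whether a better one could guarantee fairness at a small cost in accuracy.

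We treat all convex surrogates at once. If a convex constraint on scores, groups and labels guarantees fairness within $\epsilon$, then every classifier it admits is within $O(\epsilon)$ of a linear probability model on each group--label cell. Deterministic classifiers are admitted only if they are almost constant on each cell. With randomized decisions, coming within $\epsilon$ of a fair halfspace in $\R^d$ takes $d^{\Theta(1/\epsilon^2)}$ fixed features, although one neuron suffices under the non-convex constraint. For constraints that may also use the features, we prove a structure theorem through higher-dimensional Sylvester--Gallai geometry. On two equal groups with $N$ individuals in total, a convex constraint that guarantees parity for thresholded scores ties individuals together in pairs, and has VC dimension at most $2\epsilon N$ on the rest.
\end{abstract}

\section{Introduction}

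Classifiers used in lending, hiring and risk assessment are often required to treat protected groups alike. Three requirements are common. \emph{Demographic Parity} (DP) asks for equal acceptance rates \cite{dwork}. \emph{Disparate Impact} (DI) bounds the ratio of these rates \cite{feldman}. \emph{Equalized Odds} (EO) asks for equal false-positive and false-negative rates \cite{hardt}. None of them is convex in the scores that a model outputs.

One response is to train under a convex surrogate of the constraint \cite{zafar,donini,wu}. If the surrogate bounds the true disparity from above, every feasible model is fair, whatever the loss and however early the optimizer stops. The other response is to give up convexity. In FNNC, Padala and Gujar \cite{fnnc} train a neural network directly on the non-convex constraint. They argue that good surrogates are hard to design. They also suggest, without proof, that on some problems a network must do better than any fixed surrogate.

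Examples against individual surrogates \cite{lohaus,bendekgey,yao} cannot settle this, because the designer has many options. A surrogate may couple all the samples of a batch. It may use the labels. The score may be a vector, and the rule that turns it into a decision may be randomized. In this paper we allow all of these options and determine what convexity leaves.

The idea is as follows. A convex constraint that treats the members of a group symmetrically remains satisfied when some of their scores are replaced by their mean. Suppose that the acceptance probability is not close to an affine function of the score. By duality, the group then splits into two halves with the same mean score and different acceptance rates. Averaging one half or the other gives two feasible models with different disparities, so they cannot both be fair.

\medskip\noindent\emph{Our Contribution:}
i) We show that a convex guarantee of fairness forces a linear probability model, and we give one surrogate that simulates every label-free surrogate for DP (Theorem \ref{thm:lin}).
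ii) We show that convex guarantees are nearly vacuous for deterministic classifiers, and we find the exact order $\epsilon^{1/3}$ of what they permit for logistic ones (Theorem \ref{thm:links}).
iii) We prove the separation suggested in \cite{fnnc} for all surrogates that carry such a guarantee, with an exponent of the right order (Theorem \ref{thm:dim}).
iv) For thresholded scores on a finite population, we remove the symmetry assumption and treat arbitrary convex constraints (Theorems \ref{thm:struct} and \ref{thm:cover}).

\section{Related Work}

Three lines of work in fair classification are relevant.

i) The first designs surrogates. The constraints of \cite{zafar,donini} are linear, and \cite{wu} bounds the indicator function by convex functions. Closest to us, \cite{lohaus} shows that these relaxations can return unfair classifiers, and \cite{bendekgey,yao} analyse the failures of further families. Fisher consistency of surrogate losses is studied in \cite{song}. To our knowledge, no earlier result covers all convex surrogates. The hardness theorem of \cite{woodworth} covers all efficient algorithms but rests on a complexity assumption. Our bounds are unconditional, and Theorem \ref{thm:dim} concerns a problem that is easy to learn.

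ii) The second learns a representation that hides the protected attribute \cite{zemel}. It is known that a single such representation cannot serve all tasks \cite{lechner}. Theorem \ref{thm:struct} shows that a convex constraint of high capacity must tie decisions together in much the same way.

iii) The third uses non-convex bounds \cite{goh} or randomized mixtures of classifiers \cite{agarwal}, which may later be derandomized \cite{cotter}. Our results explain why one of these devices is needed.

Several of our tools come from other areas. The averaging lemma (Lemma \ref{lem:avg}) is the dilatation monotonicity of law-invariant convex risk measures \cite{follmer,cherny}. Related results there say that certain such measures collapse to the mean \cite{bellini}. Safe convex approximations of one-sided chance constraints are studied in \cite{nemirovski}. The proof of Theorem \ref{thm:dim} combines Theorem \ref{thm:lin} with dimension arguments of the kind in \cite{kamath} and with the known $L^1$ approximation degree of Gaussian halfspaces \cite{dkn,dkpz}. Theorem \ref{thm:struct} rests on theorems of Hansen \cite{hansen} and of Bonnice and Edelstein \cite{bonnice}. It is a geometric analogue of the Poljak--Turz\'ik bound for graphs \cite{poljak}.

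\section{Preliminaries and Background}

An individual has features $X$, a group $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. The law of $(A,Y)$ is fixed and gives positive probability to all four values. A \emph{score} is an integrable random vector $F\in\R^q$ defined jointly with $(A,Y)$, typically $F=f(X)$. A \emph{link} is a Borel function $\psi:\R^q\to[0,1]$, and the classifier accepts with probability $\psi(F)$. For $q=1$, examples are the threshold link $\one\{t>0\}$, the logistic link $\sigma(t)=1/(1+e^{-t})$, and $\clip(t)=\min\{1,\max\{0,t\}\}$.

For an event $c$, let $\E_c$ denote expectation given $c$, and let $r_c(F)=\E_c\,\psi(F)$. The subscripts $a$ and $ay$ stand for the events $\{A=a\}$ and $\{A=a,Y=y\}$.

\begin{definition}[Fairness]
A score satisfies $\epsilon$-DP if $|r_0-r_1|\le\epsilon$. It satisfies $\epsilon$-EO if $|r_{0y}-r_{1y}|\le\epsilon$ for $y=0,1$. It satisfies $\theta$-DI, for $0<\theta\le1$, if $r_0\ge\theta r_1$ and $r_1\ge\theta r_0$.
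\end{definition}

Since $\theta$-DI implies $(1-\theta)$-DP, our negative results for DP apply to DI.

\begin{definition}[Convex surrogate]\label{def:sur}
A convex surrogate is a collection $\mathcal K$ of scores, called admitted, with three properties.
\begin{itemize}
\item Whether $F$ is admitted depends only on the joint law of $(F,A,Y)$.
\item Convex combinations of admitted scores on a common probability space are admitted.
\item Limits in $L^1$ of admitted scores are admitted.
\end{itemize}
It is label-free if admission depends only on the joint law of $(F,A)$.
\end{definition}

For example, let $g$ be a real function of the scores, groups and labels of a batch of any size, convex in the scores. Then $\{F:\E\, g\le\epsilon\}$, with the expectation over i.i.d.\ batches, is a convex surrogate. It is closed by Fatou's lemma, because $g$ has an affine minorant.

\begin{definition}[Certification]
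A surrogate certifies a fairness constraint for a link $\psi$ if every admitted score satisfies the constraint.
\end{definition}

Thus the guarantee holds for every model and every feature distribution, as it does when the surrogate is an upper bound on the disparity.

The \emph{cells} of a surrogate are the four events $\{A=a,Y=y\}$. For a label-free surrogate for DP, they are the two groups. Each cell has a tolerance $\epsilon_c$. It equals $\epsilon$ for EO and for label-free DP, and it equals $\epsilon/\Pp(Y=y\mid A=a)$ for general DP. If admitted scores $F$ and $F'$ agree outside a cell $c$, they have the same rates in the other group. Certification therefore gives
\begin{equation}\label{eq:slack}
|r_c(F)-r_c(F')|\le2\epsilon_c .
\end{equation}

We also need the following result. Its case $r=3$ is the Sylvester--Gallai theorem.

\begin{theorem}[Hansen \cite{hansen}]\label{thm:hansen}
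Let finitely many nonzero, pairwise non-proportional vectors span a real vector space of dimension $r\ge3$. Then some of them span a hyperplane such that all but one of the given vectors in that hyperplane lie in a subspace of dimension $r-2$.
\end{theorem}

\subsubsection*{Problem Framework}
Given a feature map $\Phi$ with values in $\R^D$, the surrogate approach solves
\begin{equation}\label{eq:prog}
\boxed{\ \min_{W\in\R^{q\times D}}\ \E\,\mathrm{loss}(W\Phi(X),Y)\quad\text{s.t.}\quad W\Phi(X)\in\mathcal K\ }
\end{equation}
Our lower bounds concern every feasible point of \eqref{eq:prog}, so they hold for every loss and every optimizer.

\section{Convex Surrogates and Their Limits}

We state the results here and prove them in Appendices \ref{app:lin}--\ref{app:cover}.

\subsection{The Form of a Certified Classifier}

For a real score $G$, define
\begin{equation}\label{eq:gamma}
\Gamma(G)=|\E_0G-\E_1G|+\E_0\dist(G,[0,1])+\E_1\dist(G,[0,1]).
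\end{equation}
This is the linear constraint of \cite{zafar} with two hinge terms added.

\begin{theorem}\label{thm:lin}
(a) Let a convex surrogate certify $\epsilon$-DP or $\epsilon$-EO for a link $\psi:\R^q\to[0,1]$. For every admitted score $F$ and every cell $c$, there is an affine function $\ell_c:\R^q\to\R$ with
\[
\E_c\,|\psi(F)-\ell_c(F)|\le2\epsilon_c .
\]
(b) The convex surrogate $\{\Gamma\le\epsilon\}$ certifies $\epsilon$-DP for the link $\clip$. If the surrogate in (a) is a label-free surrogate for DP, then $G=\ell_A(F)$ satisfies $\Gamma(G)\le9\epsilon$ and $\E\,|\clip(G)-\psi(F)|\le2\epsilon$.
\end{theorem}

The bound does not depend on $q$, on the link or on the batch size. In \eqref{eq:prog}, it says that on each cell the acceptance probability itself is nearly affine in the features. By (b), the single surrogate \eqref{eq:gamma} matches every label-free surrogate for DP, up to constant factors in $\epsilon$ and one affine output layer per group.

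\subsection{Threshold and Logistic Links}

For the links used in practice, the restriction is much stronger, and no choice of features removes it.

\begin{theorem}\label{thm:links}
Let a convex surrogate certify $\epsilon$-DP or $\epsilon$-EO for a link $\psi$, and let $F$ be admitted.

(a) If $\psi:\R^q\to\{0,1\}$, then each cell rate $r_c(F)$ is within $2\epsilon_c$ of $0$ or $1$. For EO and for label-free DP, it is within $\epsilon$. If a label-free surrogate certifies $\theta$-DI for such a link, then an admitted score accepts either nobody or at least a fraction $\theta$ of each group.

(b) If $\psi=\sigma$, then $\E_c\,|\sigma(F)-\sigma(\E_cF)|\le21\,\epsilon_c^{1/3}$ for each cell. The exponent $1/3$ is optimal.

(c) Let $J$ be a convex, $L^1$-lower semicontinuous objective on real scores that depends only on the law of $(F,A,Y)$. Suppose that for every score $G$, the function $t\mapsto J(tG)$ has a minimizer on $\R$ at which $tG$ satisfies the fairness constraint for the threshold link. Then every score with $J(F)<J(0)$ is admitted by a convex surrogate that certifies this constraint, so (a) applies to it.
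\end{theorem}

Let $\epsilon<1/3$. By (a), a deterministic classifier with a label-free certificate of $\epsilon$-DP equals a constant with probability at least $1-\epsilon$. One with a certificate of $\epsilon$-EO equals one of $0$, $1$, $Y$ and $1-Y$ with probability at least $1-\epsilon$. The last two cases cannot occur if the Bayes error exceeds $\epsilon$. Part (c) shows that nothing is gained by asking for fairness only at the optimum, if this is asked of every linear model with one feature and no intercept.

Non-convex constraints have no such limit. Since $|\one\{t>0\}-\sigma(t)|=\sigma(-|t|)$, the quantity
\begin{equation}\label{eq:nonconvex}
|\E_0\sigma(F)-\E_1\sigma(F)|+\E_0\sigma(-|F|)+\E_1\sigma(-|F|)
\end{equation}
bounds the disparity of the thresholded score. It converges to that disparity when an almost surely nonzero score is scaled up. Its first term is the population form of the DP constraint of FNNC.

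\subsection{Bounds on the Number of Features}

A link with an affine stretch, such as $\clip$, escapes Theorem \ref{thm:links}. We now find the cost of this escape.

Let $\gamma$ be the standard Gaussian measure on $\R^d$. For a unit vector $w$, put $s_w(z)=\sign\langle w,z\rangle$ and $h_w(z)=\one\{\langle w,z\rangle>0\}$. Let $X=(Z,A)$, where $A$ is a fair coin.
\begin{itemize}
\item In the \emph{DP problem}, $Z\sim\gamma$ is independent of $A$, and $\Pp(Y=1\mid Z,A)=\frac14+\frac A2+\frac{s_w(Z)}8$.
\item In the \emph{EO problem}, $\Pp(Y=1\mid A)=\frac14+\frac A2$. Given $(A,Y)$, the vector $Z$ has density $1+\frac14(2Y-1)s_w$ with respect to $\gamma$.
\end{itemize}
In both problems the most accurate classifier predicts $A$ and is completely unfair. The halfspace $h_w$ is exactly fair and has error $3/8$.

\begin{theorem}\label{thm:dim}
Consider either problem, with the corresponding constraint at tolerance $\epsilon\in(0,1)$.

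(a) Let $\Phi$ be an integrable feature map into $\R^D$ that does not depend on $w$. Suppose that, for at least half of all $w$ in the uniform measure, some score $W\Phi(X)$ has error at most $3/8+\epsilon$ and is admitted by a convex surrogate that certifies the constraint. The surrogate, the link, $q$ and $W$ may all depend on $w$. Then
\[
D+1\ \ge\ \frac1{80\sqrt k}\Big(\frac dk\Big)^{k/6}\qquad\text{for every integer }1\le k\le(336\,\epsilon)^{-2}.
\]
(b) The monomials in $Z$ of degree $O(1/\epsilon^2)$ meet the requirement of (a) for every $w$.

(c) A single logistic neuron computed from $O(d/\epsilon^2)$ samples is exactly fair, and has error at most $3/8+\epsilon$ with probability at least $0.9$.
\end{theorem}

For small $\epsilon$ and $d\ge\epsilon^{-4}$, the least number of features is therefore $d^{\Theta(1/\epsilon^2)}$. For $\epsilon\le1/(336\sqrt d)$, it is $2^{\Omega(d)}$. A kernel method trained on $n$ points uses $n$ features determined by the training inputs. In the DP problem these inputs are independent of $w$, so (a) also bounds the \emph{sample size} of every kernel method with a convex certificate.

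\subsection{Constraints That Use the Features}

A convex constraint may also refer to the features, for instance by tying the scores of matched individuals. Definition \ref{def:sur} excludes this. We now allow any convex set.

Take $N$ individuals in two groups of equal size, and write $u_i=\pm1$ for the group of individual $i$. They may form a training set or the support of a discrete distribution. Let $K\subseteq\R^N$ be a convex set of score vectors, and let
\[
\mathcal H(K)=\{\sign f:\ f\in K\text{ has no zero coordinate}\}\subseteq\{\pm1\}^N .
\]
We assume that $\mathcal H(K)$ is nonempty, and we count a zero score as a mistake. Moving any $f\in K$ slightly towards a vector without zero coordinates adds no mistakes, so the least error on $K$ is attained on $\mathcal H(K)$. The disparity of $h$ is $|\sum_iu_ih_i|/N$. We call $K$ \emph{$\epsilon$-fair} if this is at most $\epsilon$ on all of $\mathcal H(K)$.

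Two individuals are \emph{tied} if $u_ih_i+u_jh_j=0$ for all $h\in\mathcal H(K)$. Either they are in different groups and always get the same decision, or they are in one group and always get opposite decisions.

\begin{theorem}\label{thm:struct}
For every $\epsilon$-fair convex set $K$, there is a family of disjoint tied pairs such that $\mathcal H(K)$ has VC dimension at most $2\epsilon N$ on the unpaired individuals. The constant $2$ is optimal.
\end{theorem}

Tied pairs act as a pre-processing step, since they cancel before any model is chosen. Let $H$ denote the binary entropy in nats, and call a labeling $y\in\{\pm1\}^N$ \emph{fair} if $\sum_iu_iy_i=0$.

\begin{theorem}\label{thm:cover}
Let $0\le\epsilon\le1/4$ and $0\le\alpha\le1/4$.

(a) For every $\epsilon$-fair convex set $K$, there is a fair labeling on which every $f\in K$ has error at least
\[
\tfrac12-\sqrt{H(2\epsilon)/2}-1/\sqrt{2N}.
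\]
(b) Let $K_1,\dots,K_M$ be $\epsilon$-fair convex sets. If their union achieves error at most $\alpha$ on at least half of the fair labelings, then
\[
\ln M\ \ge\ \tfrac N2\big(\ln2-H(2\alpha)\big)-N\,H(2\epsilon)-\ln(2N+2).
\]
For $\alpha=\epsilon=0$, a family of $N2^{N/2}$ sets suffices, so the bound is then tight up to $O(\ln N)$.
\end{theorem}

For $\epsilon=0.01$ and $N\ge10^4$, part (a) gives an error above $27\%$. For any $\epsilon>0$, the non-convex constraint \eqref{eq:nonconvex} admits a score with zero error on every fair labeling. By (b), a convex constraint chosen after seeing the labels can match this for small $\epsilon$ only by encoding nearly $N/2$ bits about them.

\section{Comparative Results}

The theorems bear on existing methods as follows.
\begin{itemize}
\item \cite{zafar,donini}: Their linear constraints do not guarantee fairness of the thresholded score \cite{lohaus}. Theorem \ref{thm:links}(a) shows that no convex surrogate repairs this usefully. For DP, Theorem \ref{thm:lin}(b) shows that a change of link and two hinge terms do.
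\item \cite{wu}: Constraints built from convex upper bounds on the indicator fall under Theorem \ref{thm:links}(a), whichever bounds are chosen. Refinements that depend on the feature distribution fall under Theorem \ref{thm:struct} when the population has the form considered there.
\item \cite{zhang}: The false-negative rates on the Adult data quoted in \cite{fnnc} are $0.4458$ and $0.4349$. They differ by $0.011$. For a deterministic classifier with these rates, no convex surrogate can certify $\epsilon$-EO with $\epsilon<0.44$.
\item \cite{agarwal}: A randomized mixture of classifiers is a linear probability model, as Theorem \ref{thm:lin} requires. It avoids Theorem \ref{thm:dim} because an oracle selects its features from the labels.
\item \cite{lohaus,goh}: These methods solve a sequence of convex problems, guided by the true disparity or by the current solution. They do not rely on one fixed convex guarantee, and our lower bounds do not rule them out.
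\end{itemize}

\section{Discussion and Conclusion}

The difficulty of designing convex surrogates, which motivated FNNC, is inherent. A convex surrogate that guarantees fairness admits only approximate linear probability models. With deterministic decisions it admits almost nothing of use. With randomized decisions it can need $d^{\Theta(1/\epsilon^2)}$ features where a network needs one neuron. Convex constraints that use the features can keep a high capacity on a finite population only by tying decisions together.

One case remains open, that of constraints which use the features and also randomize. Appendix \ref{app:rep} treats it only for the logistic link with $\epsilon=0$. Continuous features belong to this case. If $U$ is an independent uniform feature on $[0,1]$, then thresholding $G-U$ simulates the link $\clip$. We do not know how many features such constraints need.

\appendix

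\section{Several Groups or Attributes}

The bounds in terms of $\epsilon_c$ in Theorems \ref{thm:lin}(a) and \ref{thm:links} use certification only through \eqref{eq:slack}. They therefore hold for any number of groups or attributes. The cells are then the joint values of the attributes and the label. If $c$ lies in an event $B$ whose rate is certified to be within $\epsilon$ of the rate of a disjoint event, we may take $\epsilon_c=\epsilon/\Pp(c\mid B)$.

\section{Note on Fair Representations}\label{app:rep}

\begin{proposition}
Fix any law of $(X,A)$. Let $K$ be a convex set of bounded functions of $X$ that contains two distinct constants. If $\E_0\sigma(f)=\E_1\sigma(f)$ for all $f\in K$, then the family $(f(X))_{f\in K}$ is independent of $A$.
\end{proposition}
\begin{proof}
Take finitely many members of $K$, including the two constants. Their affine hull $V$ is a linear space that contains all constants. The function $\sigma$ is bounded and holomorphic on a strip around $\R$, so $\E_0\sigma(f)-\E_1\sigma(f)$ is real-analytic on $V$. It vanishes on the convex hull of the chosen members, which has interior in $V$. Hence it vanishes on $V$.

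For $f\in V$ and $t\in\R$, apply this to $\lambda(f-t)$ and let $\lambda\to\infty$. It follows that $f(X)$ has the same law in both groups. By the Cram\'er--Wold theorem, the chosen members have the same joint law in both groups.
\end{proof}

\section{Proof for Theorem \ref{thm:lin}}\label{app:lin}

Admission depends only on laws, so we may enlarge the probability space whenever we wish.

\begin{lemma}[Averaging; cf.\ \cite{follmer,cherny}]\label{lem:avg}
Let $F$ be admitted, and let $B$ be an event of positive probability inside one cell. Then the score equal to $\E_BF$ on $B$ and to $F$ elsewhere is admitted.
\end{lemma}
\begin{proof}
Let $G_1,G_2,\dots$ be i.i.d.\ with the law of $F$ given $B$, and independent of everything else. Let $F_j$ equal $G_j$ on $B$ and $F$ elsewhere. The pair $(A,Y)$, or $A$ in the label-free case, is constant on $B$. So $F_j$ and $F$ have the same joint law with it, and $F_j$ is admitted. The averages $(F_1+\dots+F_n)/n$ are admitted by convexity. By the law of large numbers, they converge in $L^1$ to the stated score.
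\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
(a) Let $\Delta$ be the distance, in $L^1$ of the law given $c$, from $\psi(F)$ to the space of affine functions of $F$. This space is finite-dimensional, so the distance is attained. By the Hahn--Banach theorem, there is a random variable $s$ on $c$ with
\[
|s|\le1,\qquad \E_c\,s=0,\qquad \E_c[sF]=0,\qquad \E_c[s\,\psi(F)]=\Delta .
\]
Using fresh randomness, put each outcome of $c$ into $B_+$ with probability $(1+s)/2$, and into $B_-$ otherwise. Then
\[
\Pp(B_\pm\mid c)=\tfrac12,\qquad \E_{B_\pm}F=\E_c[(1\pm s)F]=\E_cF=:m .
\]
Let $F^\pm$ equal $m$ on $B_\pm$ and $F$ elsewhere. Both scores are admitted by Lemma \ref{lem:avg}, and they agree outside $c$. Their rates are
\[
r_c(F^\pm)=\tfrac12\psi(m)+\tfrac12\E_c[(1\mp s)\psi(F)].
\]
Hence $\Delta=r_c(F^-)-r_c(F^+)\le2\epsilon_c$ by \eqref{eq:slack}.

(b) The function $\Gamma$ is convex, is continuous in $L^1$, and depends only on the law of $(G,A)$. Since $|\clip(G)-G|=\dist(G,[0,1])$, we have $|\E_0\clip(G)-\E_1\clip(G)|\le\Gamma(G)$.

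Now let $G=\ell_A(F)$, so that $\E_a|G-\psi(F)|\le2\epsilon$ for $a=0,1$. The first term of $\Gamma(G)$ is at most $\epsilon+4\epsilon$. Because $\psi(F)\in[0,1]$, both $\dist(G,[0,1])$ and $|\clip(G)-\psi(F)|$ are at most $|G-\psi(F)|$. The two claims follow.
\end{proof}

\section{Proof for Theorem \ref{thm:links}}

\begin{proof}
(a) Averaging $F$ over the whole cell $c$ gives an admitted score with rate $\psi(\E_cF)\in\{0,1\}$ on $c$. The first claim follows from \eqref{eq:slack}.

For EO, label-free DP and label-free DI, average instead over the corresponding cell of the other group. The rate there becomes $0$ or $1$, the rate $r_c$ is unchanged, and the constraint still holds. For EO and DP, this puts $r_c$ within $\epsilon$ of $0$ or $1$. For DI, it gives $r_c=0$ or $r_c\ge\theta$. Under DI, if one group has rate $0$, so does the other.

(b) We may assume $\epsilon_c\le1$. Since $\sigma(-t)=1-\sigma(t)$, we may also assume $m=\E_cF\le0$. Put $\mu=\E_c(F-m)_+=\E_c(m-F)_+$ and $t=\min\{\mu,1\}$. There is nothing to prove if $\mu=0$. Otherwise let $s=\one\{F>m\}-\Pp(F>m\mid c)$, so that $|s|\le1$, $\E_cs=0$ and $\E_c[sF]=\mu$.

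Take finitely many positive weights $p_j$ with sum $1$, and points $x_j\in[-t,t]$ with $\sum_jp_jx_j=0$. Put each outcome of $c$ into $B_j$ with probability $p_j(1+x_js/\mu)$. Then $\Pp(B_j\mid c)=p_j$ and $\E_{B_j}F=m+x_j$. Averaging over each $B_j$ in turn gives an admitted score with rate $\sum_jp_j\sigma(m+x_j)$ on $c$.

Use the weights $(\frac14,\frac14,\frac12)$ at $(-t,-\frac t2,\frac{3t}4)$, and then the weights $(\frac12,\frac12)$ at $(-\frac{3t}4,\frac{3t}4)$. By \eqref{eq:slack},
\[
2\epsilon_c\ \ge\ \tfrac14\Big[\sigma(m-t)+\sigma\big(m-\tfrac t2\big)-2\sigma\big(m-\tfrac{3t}4\big)\Big]\ \ge\ \frac{t^2}{64}\min_{[m-t,\,m-t/2]}\sigma''.
\]
We have $|(\ln\sigma')'|\le1$. On this interval, therefore,
\[
\sigma''(z)=\sigma'(z)\tanh(|z|/2)\ge e^{-1}\sigma'(m)\tanh(t/4)\ge\sigma'(m)\,t/12 .
\]
Thus $\sigma'(m)t^3\le1536\,\epsilon_c$. Since $\sigma'\le1/4$, this gives $\sigma'(m)t\le(96\,\epsilon_c)^{1/3}$.

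Because $m\le0$, we have $\E_c(\sigma(m)-\sigma(F))_+\le\min\{\sigma'(m)\mu,\ \sigma(m)\}\le2\sigma'(m)t$. Averaging over the whole cell gives $\E_c\sigma(F)-\sigma(m)\le2\epsilon_c$. The identity $|x|=2(-x)_++x$ now yields
\[
\E_c|\sigma(F)-\sigma(m)|\le4(96\,\epsilon_c)^{1/3}+2\epsilon_c\le21\,\epsilon_c^{1/3}.
\]

For optimality, note that $|\sigma(x)-\frac12-\frac x4|\le|x|^3/48$. So the surrogate $\{|F|\le t,\ \E_0F=\E_1F\}$ certifies $\epsilon$-DP with $\epsilon=t^3/24$. It admits a score that equals $\pm t$ with equal probability in each group. For this score, the quantity in (b) is $\sigma(t)-\frac12=\Theta(\epsilon^{1/3})$ as $t\to0$.

(c) Let $J(G)<J(0)$. By convexity, $J(tG)\ge J(0)$ for $t\le0$, so every minimizer has $t>0$. A positive factor does not change the thresholded decisions. Hence $G$ satisfies the constraint. If $J(F)<J(0)$, the convex surrogate $\{G:J(G)\le J(F)\}$ therefore certifies the constraint and admits $F$.
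\end{proof}

\section{Proof for Theorem \ref{thm:dim}}

Norms and inner products of functions are taken under the standard Gaussian measure. The orders in the next lemma are known \cite{dkn,dkpz}. We include a proof with the constant that we use.

\begin{lemma}\label{lem:poly}
For $k\ge1$, every polynomial $p$ on $\R$ of degree less than $k$ has $\|p-\sign\|_1\ge1/(6\sqrt k)$. For $0<\delta<1$, some polynomial of degree $O(1/\delta^2)$ has $\|p-\sign\|_1\le\delta$.
\end{lemma}
\begin{proof}
Let $\xi$ be standard normal. In the orthonormal Hermite basis, the $j$th coefficient of $e^{i\omega x}$ has squared modulus $e^{-\omega^2}\omega^{2j}/j!$.

For the lower bound we may assume $\|p\|_1\le2$. Gaussian hypercontractivity gives $\|p\|_4\le3^{k/2}\|p\|_2$, and H\"older's inequality then gives $\|p\|_2\le3^k\|p\|_1$. Put $\omega=4\sqrt k$. By Cauchy--Schwarz and the Chernoff bound for the Poisson law,
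\[
|\E\,p(\xi)\sin\omega\xi|\le2\cdot3^k\big(e^{-16k}(16e)^k\big)^{1/2}\le2e^{-5k}.
\]
On the other hand,
\[
\E\,\sign(\xi)\sin\omega\xi=\sqrt{\tfrac2\pi}\,e^{-\omega^2/2}\int_0^\omega e^{t^2/2}\,dt\ \ge\ \sqrt{\tfrac2\pi}\,\frac{1-e^{-\omega^2/2}}{\omega}\ \ge\ \frac{0.199}{\sqrt k}.
\]
So $\|p-\sign\|_1\ge0.199/\sqrt k-2e^{-5k}\ge1/(6\sqrt k)$.

For the upper bound, let $T$ have density proportional to $(\sin(x/4)/x)^4$. Then $\E|T|<\infty$, and the characteristic function $\chi$ of $T$ vanishes outside $[-1,1]$. For $b\ge1$, Fourier inversion gives
\[
g(x):=\E\,\sign(x+T/b)=\frac2\pi\int_0^b\chi(\omega/b)\,\frac{\sin\omega x}{\omega}\,d\omega .
\]
We have $\|g-\sign\|_1\le2\Pp(|\xi|\le|T|/b)=O(1/b)$. The part of $\sin\omega x$ of Hermite degree at least $k$ has $L^2$ norm at most $\omega^k/\sqrt{k!}$. So the same part of $g$ has norm at most $b^k/\sqrt{k!}$, which is at most $2^{-k}$ when $k\ge4eb^2$. Take $b$ to be a large constant multiple of $1/\delta$.
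\end{proof}

\begin{lemma}\label{lem:rank}
Let $k\ge1$ and $\beta=1/(12\sqrt k)$. Let $V\subset L^1(\gamma)$ be a subspace of dimension $n$. If $h_w$ is within $\beta/2$ of $V$ in $L^1$ for at least half of all $w$, then $n\ge(d/k)^{k/6}/(80\sqrt k)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:poly} and duality, there is a function $g:\R\to[-1,1]$ that is orthogonal to all polynomials of degree less than $k$ and has $\E\,g(\xi)\one\{\xi>0\}\ge\beta$. Put $g_w(z)=g(\langle w,z\rangle)$. If $\hat g_j$ are the Hermite coefficients of $g$, then $\langle g_w,g_{w'}\rangle=\sum_{j\ge k}\hat g_j^2\langle w,w'\rangle^j$. For independent uniform $w$ and $w'$, it follows that
\[
\E\langle g_w,g_{w'}\rangle^2\le\E\langle w,w'\rangle^{2k}=\frac{1\cdot3\cdots(2k-1)}{d(d+2)\cdots(d+2k-2)}\le\Big(\frac kd\Big)^k .
\]
The left side is the squared Hilbert--Schmidt norm of the operator $\E_w[g_w\otimes g_w]$, so it bounds the squared operator norm. Hence every $\phi\in L^2(\gamma)$ satisfies
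\begin{equation}\label{eq:corr}
\E_w|\langle\phi,g_w\rangle|\le\|\phi\|_2\,(k/d)^{k/4}.
\end{equation}

Choose an Auerbach basis $v_1,\dots,v_n$ of $V$. This means that $\|v_j\|_1=1$ and that every coefficient of any $v\in V$ is at most $\|v\|_1$ in absolute value. Let $B=\{\sum_j|v_j|\le4n/\beta\}$. Then $\gamma(B^c)\le\beta/4$ and $\|v_j\one_B\|_2^2\le4n/\beta$.

If $v\in V$ and $\|v-h_w\|_1\le\beta/2$, then $\|v\|_1\le1$, and so
\[
\sum_j|\langle v_j\one_B,g_w\rangle|\ \ge\ \langle v\one_B,g_w\rangle\ \ge\ \beta-\frac\beta4-\frac\beta2=\frac\beta4 .
\]
Averaging over $w$ and using \eqref{eq:corr} gives $\beta/8\le n\sqrt{4n/\beta}\,(k/d)^{k/4}$. Thus $n\ge16^{-2/3}\beta\,(d/k)^{k/6}$, and $12\cdot16^{2/3}<80$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}]
(a) Let $V$ be spanned by $1$ and the coordinates of $\Phi(\cdot,1)$. Fix one of the given vectors $w$, and let $h(z,a)=\psi(W\Phi(z,a))$. Put $\Delta_a=\|h(\cdot,a)-h_w\|_1$, so that $\langle s_w,h(\cdot,a)\rangle=\frac12-\Delta_a$. We use the cell $c=\{A=1,Y=1\}$, regarding a label-free surrogate as a general one.

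In the DP problem,
\[
\err(h)=\frac38+\frac{\Delta_0+\Delta_1}8-\frac{r_1-r_0}4 ,
\]
so $\Delta_1\le10\epsilon$. Here $\epsilon_c=4\epsilon/3$, and the law of $Z$ given $c$ has density at least $5/6$ with respect to $\gamma$. By Theorem \ref{thm:lin}(a), $h(\cdot,1)$ is within $\frac65\cdot\frac{8\epsilon}3<4\epsilon$ of $V$.

In the EO problem, the overall acceptance rate given $Y=y$ is within $\epsilon$ of $r_{1y}$. Hence
\[
\err(h)\ge\frac{1-r_{11}+r_{10}}2-\epsilon=\frac38+\frac{\Delta_1}4-\epsilon ,
\]
so $\Delta_1\le8\epsilon$. Here $\epsilon_c=\epsilon$ and the density is at least $3/4$. Thus $h(\cdot,1)$ is within $8\epsilon/3$ of $V$.

In both cases $h_w$ is within $14\epsilon\le1/(24\sqrt k)$ of $V$. Lemma \ref{lem:rank} gives the bound.

(b) By Lemma \ref{lem:poly}, some polynomial $G$ in $Z$ of degree $O(1/\epsilon^2)$ has $\|G-h_w\|_1\le\epsilon/3$. In both problems, a classifier $h$ that depends only on $Z$ has
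\begin{equation}\label{eq:errz}
\err(h)=\tfrac38+\tfrac14\|h-h_w\|_1 .
\end{equation}
So $\clip(G)$ has error at most $3/8+\epsilon$.

In the DP problem the two group means of $G$ agree, and $\Gamma(G)\le2\epsilon/3$. For EO, use the surrogate that imposes $\Gamma\le\epsilon$ conditionally on each label. It certifies $\epsilon$-EO by the argument for Theorem \ref{thm:lin}(b). The conditional means again agree across groups, and the densities are at most $5/4$. Each conditional value of $\Gamma(G)$ is therefore at most $5\epsilon/6$.

(c) Let $\hat m$ be the mean of $(2Y-1)Z$ over $n$ samples. It is proportional to the first gradient step for the cross-entropy loss from zero weights. In both problems $\E\hat m=\frac14\sqrt{2/\pi}\,w$ and $\E\|\hat m-\E\hat m\|^2\le d/n$. For a suitable $n=O(d/\epsilon^2)$, the angle between $\hat w=\hat m/\|\hat m\|$ and $w$ is at most $\epsilon$ with probability at least $0.9$. Then $\|h_{\hat w}-h_w\|_1\le\epsilon/\pi$.

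The neuron $\sigma(\langle\hat w,z\rangle/\epsilon)$ is within $\E\,e^{-|\xi|/\epsilon}\le\epsilon$ of $h_{\hat w}$ in $L^1$, so \eqref{eq:errz} bounds its error. It is exactly fair because $Z$ is independent of $A$ in the DP problem, and independent of $A$ given $Y$ in the EO problem.
\end{proof}

\section{Proof for Theorem \ref{thm:struct}}

\begin{lemma}[Bonnice and Edelstein \cite{bonnice}]\label{lem:flat}
Let finitely many nonzero, pairwise non-proportional vectors span a real vector space of dimension $r\ge1$. Then there are $\lceil r/2\rceil$ linearly independent vectors among them whose span contains none of the others.
\end{lemma}
\begin{proof}
For $r\le2$, take any one vector. For $r\ge3$, take the hyperplane of Theorem \ref{thm:hansen}. It contains one exceptional vector $v$, and its other vectors span a subspace $L$ of dimension $r-2$ with $v\notin L$. By induction, there is a suitable set $T$ of $\lceil r/2\rceil-1$ vectors in $L$. Any given vector in $\spn(T\cup\{v\})$, other than $v$, lies in $L\cap\spn(T\cup\{v\})=\spn T$. So it belongs to $T$.
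\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:struct}]
Replace $K$ by $\{tf:t>0,\ f\in K\}$. This set is convex and has the same $\mathcal H(K)$. Its interior $K^\circ$ in $V=\spn K$ is nonempty. Each $v_i(f)=u_if_i$ is a nonzero linear functional on $V$.

If $v_i$ is a negative multiple of $v_j$, then $i$ and $j$ are tied. Take a maximal family of disjoint pairs of this kind, and let $R$ be the set of unpaired individuals. Within $R$, proportional functionals are positive multiples of each other. The pairs cancel, so
\begin{equation}\label{eq:bal}
\Big|\sum_{i\in R}\sign v_i(f)\Big|\le\epsilon N
\end{equation}
for every $f\in K$ with no zero coordinate. By a small perturbation, \eqref{eq:bal} also holds for every $f\in K^\circ$ with no zero coordinate in $R$.

Suppose that $\mathcal H(K)$ shatters $S\subseteq R$, with $|S|=r\ge1$. The projection of $K$ to $\R^S$ is convex and meets every open orthant. It has $0$ in its interior, since otherwise it would lie in a closed halfspace through $0$, and every such halfspace misses an open orthant. Hence the $v_i$ with $i\in S$ span a space $L$ of dimension $r$. A linear map sends the relative interior of a convex set onto the relative interior of its image. So all functionals in $L$ vanish at some common point of $K^\circ$.

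Apply Lemma \ref{lem:flat} to the $v_i$ with $i\in R$ and $v_i\in L$, keeping one from each class of proportional functionals. We obtain $t=\lceil r/2\rceil$ independent functionals, with span $L'\subseteq L$. Every $v_i\in L'$ with $i\in R$ is a positive multiple of one of them.

Let $V'\subseteq V$ be the subspace on which $L'$ vanishes. Then $V'\cap K^\circ$ is nonempty and open in $V'$. A functional outside $L'$ does not vanish identically on $V'$. We can therefore choose $f\in V'\cap K^\circ$ with $v_i(f)\ne0$ whenever $v_i\notin L'$. Choose also $g\in V$ at which the $t$ independent functionals all equal $1$.

For small $\delta>0$, both $f+\delta g$ and $f-\delta g$ lie in $K^\circ$. For $i\in R$ with $v_i\notin L'$, the two points give $v_i$ the same nonzero sign. For $i\in R$ with $v_i\in L'$, they give the signs $+1$ and $-1$ respectively. The two sums in \eqref{eq:bal} thus differ by at least $2t$. Hence $t\le\epsilon N$ and $r\le2\epsilon N$.

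For optimality, let $t=\epsilon N$ be an even integer with $3t\le N$. Choose $t$ disjoint triples, and require $\sum u_if_i=0$ on each triple. Prescribe the signs of the other coordinates so that their terms $u_ih_i$ sum to zero. Each triple contributes $\pm1$ to $\sum_iu_ih_i$, so this convex set is $\epsilon$-fair. No member of a triple is tied to anyone. Two members from each triple form a shattered set of size $2\epsilon N$.
\end{proof}

\section{Proof for Theorem \ref{thm:cover}}\label{app:cover}

\begin{proof}
Take the pairs and the set $R$ from Theorem \ref{thm:struct}. By the Sauer--Shelah lemma, $\mathcal H(K)$ has at most $\sum_{j\le2\epsilon N}\binom Nj\le e^{NH(2\epsilon)}$ restrictions to $R$.

(a) Give the members of $R$ independent uniform labels. For each pair $\{i,j\}$, let $u_iy_i=u_jy_j$ be an independent uniform sign. Then $y_ih_i+y_jh_j=0$ for every $h\in\mathcal H(K)$. Massart's finite-class lemma and a second-moment bound give
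\[
\E\max_{h\in\mathcal H(K)}\sum_iy_ih_i\le N\sqrt{2H(2\epsilon)},\qquad \E\Big|\sum_iu_iy_i\Big|\le\sqrt{2N}.
\]
Flipping $\frac12|\sum_iu_iy_i|$ suitable labels makes $y$ fair. It raises each $\sum_iy_ih_i$ by at most $|\sum_iu_iy_i|$. So some fair labeling has $\sum_iy_ih_i\le N\sqrt{2H(2\epsilon)}+\sqrt{2N}$ for all $h\in\mathcal H(K)$. The error of $h$ is $\frac12-\frac1{2N}\sum_iy_ih_i$, which gives the bound.

(b) Let $y$ be uniform on $\{\pm1\}^N$. Fix one of the sets $K_j$ and one restriction to its set $R$. Each unpaired individual is misclassified with probability $1/2$. Each pair has equal values of $u_iy_i$ with probability $1/2$, and this forces a mistake. These events are independent, and there are at least $N/2$ of them. At most $\alpha N$ of them occur with probability at most $\exp\big(-\frac N2(\ln2-H(2\alpha))\big)$.

The labeling $y$ is fair with probability at least $1/(N+1)$. A union bound over sets and restrictions gives
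\[
\frac1{2(N+1)}\le M\,e^{NH(2\epsilon)}\exp\Big(-\frac N2\big(\ln2-H(2\alpha)\big)\Big),
\]
which is the stated inequality.

For the upper bound, take a uniformly random perfect matching of the individuals. The subspace on which $u_if_i+u_jf_j=0$ for all matched pairs is $0$-fair. It contains a given fair labeling with probability $2^{N/2}/\binom N{N/2}\ge2^{-N/2}$. With $N2^{N/2}$ independent matchings, some fair labeling is missed with probability at most $2^Ne^{-N}<1$.
\end{proof}

\end{document}
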